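# A Sharp Computability Threshold for Coded Data Exchange in Distributed Loop Closure Detection with Inner-Product Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planners for distributed loop closure detection price a set of candidate matches by a minimum vertex cover of the exchange graph. That price assumes that robots forward whole observations. We study arbitrary interactive, randomized broadcast protocols. Each observation is a vector of $d$ entries with $B$ bits each, and $n$ robots must compute the inner product of every candidate pair with error below $2^{\beta B}$. The *rate* is the least worst-case number of transmitted bits divided by $dB$, in the limit $d\to\infty$, $B/\log d\to\infty$.

We determine exactly how well this rate can be approximated. If $n=2$ or $1\le\beta<2$, a linear program gives it. If $n\ge3$ and $0\le\beta<1$, a polynomial-time planner comes within the factor $2-\max\{\beta,2/n\}$, and no algorithm, whatever its running time, achieves a smaller factor. The proof combines a multiscale converse for protocols with an operator version of the recent factor-two hardness proof for vertex cover. For $\beta\le1$, we also show that uncoded greedy selection under an integer budget keeps its $1-1/e$ guarantee against every protocol.

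## I. Introduction

Robots that map an environment together must compare observations stored on different platforms, and the comparisons consume bandwidth. The candidate matches form an *exchange graph*. If a match is verified by broadcasting one of its two observations, the cheapest plan is a minimum vertex cover [2]. Tian et al. [1] take this cost as their budget constraint and select valuable matches greedily.

Robots are not limited to forwarding observations. They can send coarse versions, linear combinations, or replies to earlier messages. A system designer therefore wants to know how close a planner can come to the best of *all* protocols.

We answer this question for verification by inner-product scores, with equal-size observations, in the limit of long, high-resolution observations. Let $n$ be the team size. Let $\beta\in[0,2)$ set the error tolerance: $\beta=0$ asks for exact scores, and $\beta=1$ asks for about as many significant bits as one input entry. The answer is governed by

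$$\kappa\triangleq 2-\max\{\beta,\;2/n\}.\tag{1}$$

- If $\kappa\le1$, the optimal rate is $\kappa$ times the fractional vertex cover number.
- If $\kappa>1$, one linear program yields a protocol within a factor $\kappa$ of the optimal rate. Approximating the rate within any smaller factor would decide the halting problem.

For three robots and exact scores, the threshold is $4/3$. Undecidability persists for every $\beta<1$ and vanishes at $\beta=1$.

The impossibility proof has two parts. The first turns any protocol into nested families of subspaces that are nearly orthogonal across edges. The second constructs graphs for which one cannot decide whether such subspaces can fill almost half of the space or almost none of it.

*Notation.* We write $\|\cdot\|$ for the Euclidean and operator norms, and $t_+=\max\{t,0\}$. The trace is normalized so that $\operatorname{tr}I=1$, and $\|A\|_2^2=\operatorname{tr}(A^\top A)$. Projections are real and orthogonal. For an edge set $\mathcal E$, the minimum size of a vertex cover is $c(\mathcal E)$. Its relaxation is

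$$c_{\rm LP}(\mathcal E)=\min\Big\{\sum_v\pi_v:\ \pi\ge0,\ \pi_u+\pi_v\ge1\ \text{for all }\{u,v\}\in\mathcal E\Big\}.$$

## II. Related Work

Giamou et al. [2] introduce exchange graphs and solve the lossless problem for two robots. Tian et al. [1] add a communication budget and a submodular objective, and [3] adds a computation budget. Cieslewski et al. [4] reduce the cost of finding the candidates. The guarantees in [1]–[3] compare only against policies that send whole observations.

Abelson [5] relates the communication needed to compute a smooth function to the rank of its mixed second derivatives. Körner and Marton [6] compute a function from linear encodings of its arguments. Our subspace policy follows these two ideas. Undecidability is known for network coding [7] and for additive approximation of Gaussian network capacity [8]. In those problems the network is part of the input. Here it is one noiseless broadcast channel with a fixed number of users, and we obtain the exact multiplicative threshold.

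Assignments of orthogonal subspaces to adjacent vertices are called projective packings [9]. Mančinska, Roberson and Varvitsiotis [10] connect them to nonlocal games. Building on $\mathrm{MIP}^*=\mathrm{RE}$ [11], Mančinska, Spaas and Spirig [12] prove undecidability for independent set games with an unspecified constant gap in the winning probability. We need the extreme gap in packing density, $1/2-\varepsilon$ against $\varepsilon$, with rational subspaces on one side and tolerance for inexact orthogonality on the other. Our starting point is the strengthening of [11] by Bowen, Chapman and Vidick [13].

Khot and Regev [14] prove factor-two hardness for vertex cover under the Unique Games Conjecture. A recent preprint by OpenAI [15] proves it directly from Label Cover. **Our graph construction follows the plan of [15].** The independent constraints on pairs of positions, the random weight tables, and the decoding from gradients of conditional means are due to that work. Its argument concerns scalar labelings, and Section IV-C describes what must change for noncommuting matrices.

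## III. Problem Formulation: Coded Data Exchange

### A. Observations and Scores

**Definition 1 (Exchange Graph).** An $n$-robot exchange graph is a simple graph $\mathcal G=(\mathcal V,\mathcal E)$ in which each vertex is owned by one of $n\ge2$ robots and adjacent vertices have different owners. All robots know $\mathcal G$. The owner of $v$ holds an observation $x_v\in\{0,\dots,Q-1\}^d$, where $Q=2^B$. The *score* of the edge $\{u,v\}$ is $\langle x_u,x_v\rangle$.

This covers correlation of aligned images or descriptors. It also covers squared distance, since norms are cheap to announce. It does not model a search for unknown keypoint correspondences.

### B. Protocols and Their Rate

In a protocol the robots broadcast bits one at a time, using private and shared randomness. The transcript and the shared randomness determine the next speaker and the final outputs. The cost is the largest possible number of bits sent. Fix a rational $\beta\in[0,2)$.

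**Definition 2 (Rate).** A protocol is *$\beta$-accurate* if, for every input, with probability at least $2/3$ it outputs integers $\hat s_{uv}$ satisfying

$$|\hat s_{uv}-\langle x_u,x_v\rangle|<Q^\beta\qquad\text{for all }\{u,v\}\in\mathcal E.$$

Let $C(d,B)$ be the least cost of such a protocol. The rate $R_\beta(\mathcal E)$ is the upper limit of $C(d,B)/(dB)$ as $d\to\infty$ and $B/\log d\to\infty$.

All our lower bounds also hold for the lower limit. Announcing all scores takes $o(dB)$ bits, so the rate is unchanged if only one owner must learn each score. Broadcasting a vertex cover shows that $R_\beta\le c$.

### C. Budgeted Exchange

Let $f:2^{\mathcal E}\to\mathbb R_{\ge0}$ be normalized, monotone and submodular (NMS), and let $b$ be a positive integer. The problem of [1] with uniform sizes, and its counterpart over all protocols, have optimal values

$$\mathrm{OPT}_{\rm unc}=\max_{c(\mathcal F)\le b}f(\mathcal F),\qquad \mathrm{OPT}_\beta=\max_{R_\beta(\mathcal F)\le b}f(\mathcal F),$$

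where $\mathcal F$ ranges over subsets of $\mathcal E$.

## IV. Algorithm and Theoretical Guarantees

Our main result consists of the next two theorems. All proofs are in the appendix.

**Theorem 1.** For $n\ge2$, $0\le\beta<2$ and every $n$-robot exchange graph,

$$\min\{1,\kappa\}\,c_{\rm LP}(\mathcal E)\ \le\ R_\beta(\mathcal E)\ \le\ \kappa\,c_{\rm LP}(\mathcal E).$$

Algorithm 1 finds, in polynomial time, a deterministic protocol that meets the upper bound.

In particular, vertex cover is the optimal rate for two robots when $\beta\le1$, because $c=c_{\rm LP}$ on bipartite graphs.

**Theorem 2.** Fix $n\ge3$, $0\le\beta<1$ and $1\le\alpha<\kappa$. No algorithm halts on every $n$-robot exchange graph and returns a rational $\hat R$ with $R_\beta\le\hat R\le\alpha R_\beta$.

**Table I. Approximability of the rate in Definition 2.**

| Regime | Factor achieved in polynomial time | Any smaller factor |
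|---|---|---|
| $n=2$ or $1\le\beta<2$ | $1$ (exact) | not applicable |
| $n\ge3$, $\ 2/n\le\beta<1$ | $2-\beta$ | uncomputable |
| $n\ge3$, $\ 0\le\beta\le2/n$ | $2-2/n$ | uncomputable |

**Remark 1.** For $\beta\le1$, the supremum of $c/R_\beta$ over $n$-robot graphs is exactly $2-2/n$. The upper bound follows from $c\le(2-2/n)c_{\rm LP}$ and Theorem 1. A smaller supremum would contradict Theorem 2 at $\beta=0$, since $R_\beta\le R_0$ and $c$ is computable.

### A. Exchange Policies

Our policies have two rounds. In the first, the owner of each $v$ broadcasts a sketch from which everyone forms the same integer estimate $\hat x_v$. In the second, for each edge $\{u,v\}$, the two owners announce the first two terms on the right of

$$\langle x_u,x_v\rangle=\langle x_u,\hat x_v\rangle+\langle\hat x_u,x_v-\hat x_v\rangle+\langle x_u-\hat x_u,x_v-\hat x_v\rangle.\tag{2}$$

The second round costs $o(dB)$ bits, and the last term is the error. Algorithm 1 controls this term by sending either whole observations or their leading bits. A third option is to make the two residuals orthogonal.

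**Definition 3.** A *rational packing* of a graph, possibly with loops, assigns to each vertex a subspace $W_v\subseteq\mathbb Q^D$, for some common $D\ge1$, such that $W_u\perp W_v$ on every edge. Its *density* is the average of $\dim W_v/D$.

**Lemma 1.** If $\mathcal G$ has a rational packing of density $\mu$, then $R_\beta(\mathcal E)\le(1-\mu)|\mathcal V|$ for every $\beta$.

### B. A Converse for All Protocols

Every protocol leaves the observations uncertain within ellipsoids, and the long axes of these ellipsoids must be nearly orthogonal across edges. For a positive definite $d\times d$ matrix $M$ with eigenvalues $\sigma_1\ge\dots\ge\sigma_d$, put

$$s(M)=\frac1d\sum_i(\log_Q\sigma_i)_+ .$$

This measures the fraction of an observation that is left unsent.

**Lemma 2.** Fix $\mathcal G$, $\beta$ and $\xi\in(0,1)$, and let $d$ and $B/\log d$ be large. For every $\beta$-accurate protocol of cost $C$ there are matrices $0\prec M_v\preceq QI$ with

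$$\|M_uM_v\|\le4Q^{\beta+2\xi}\ \text{ on every edge},\qquad \frac{C}{dB}\ge\sum_v\big(1-s(M_v)\big)-O\Big(\frac{\log d}{B}\Big).$$

The implied constant depends only on $\mathcal G$ and $\xi$.

### C. Hard Exchange Graphs

**Definition 4.** Let $\mathcal H$ be a graph on a finite set $\Omega$, with adjacency $\sim$ and loops allowed. It is *$\varepsilon$-thin* if some $\gamma>0$ has the following property. In every dimension, any two families of projections with $\|P_\omega P'_\nu\|\le\gamma$ for all $\omega\sim\nu$ satisfy

$$\mathbb E_{\omega\in\Omega}\operatorname{tr}(P_\omega P'_\omega)\le\varepsilon.$$

Taking $P'=P$ shows that every packing of an $\varepsilon$-thin graph has density at most $\varepsilon$.

**Theorem 3.** For every rational $\varepsilon\in(0,1/2)$, an algorithm maps each Turing machine to a graph $\mathcal H$ with at least $1/\varepsilon$ vertices such that:

1. if the machine halts, $\mathcal H$ has a rational packing of density at least $1/2-\varepsilon$;
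2. otherwise, $\mathcal H$ is $\varepsilon$-thin.

The proof departs from [15] in three main ways.

- Adjacency there is defined by a norm. A bound on the sum of two noncommuting matrices does not make their top eigenspaces orthogonal, so we use paths whose steps compare only commuting matrices.
- The distance to an independent set is replaced by a matrix logarithm, which tolerates inexact orthogonality.
- This potential is monotone, so its gradient is a quantum measurement. The measurement takes the place of the label lists in [15].

To pass to $n$ robots, let $\mathcal H\times K_n$ have vertices $(\omega,i)\in\Omega\times[n]$, with $(\omega,i)$ owned by robot $i$. Join $(\omega,i)$ to $(\nu,j)$ when $\omega\sim\nu$ and $i\ne j$.

**Lemma 3.** If $\mathcal H$ is $\varepsilon$-thin and $\beta\le1$, then $\mathcal H\times K_n$ has rate at least $(\kappa/2-n^2\varepsilon)\,n|\Omega|$.

### D. Consequences for Budgeted Exchange

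The standard greedy algorithm of [1] broadcasts $b$ observations. At each step it picks the vertex whose incident edges increase $f$ the most.

**Theorem 4.** Let $0\le\beta\le1$, let $f$ be NMS, and let $b$ be a positive integer.

1. The greedy algorithm attains at least $(1-1/e)\,\mathrm{OPT}_\beta$.
2. $\mathrm{OPT}_{\rm unc}\ge\frac34\mathrm{OPT}_\beta$. For $\beta=1$ and unrestricted $n$, the constant is best possible.
3. For fixed $n\ge3$ and $\beta<1$, it is undecidable whether $R_\beta(\mathcal E)\le b$. Hence $\mathrm{OPT}_\beta$ is uncomputable, even for $f(\mathcal F)=|\mathcal F|$.

## V. Examples

*One place seen by every robot.* The clique $K_n$ is the product of $K_n$ with one looped vertex, which is $\varepsilon$-thin for every $\varepsilon$. Lemma 3 and Theorem 1 give

$$R_\beta(K_n)=\min\{n-1,\ (1-\beta/2)\,n\}.$$

Three robots that need scores at input precision can thus each send half of their bits. This has rate $3/2$, while a vertex cover has size $2$.

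*A gain with exact scores.* Cabello et al. [16] give 18 vectors in $\{0,\pm1\}^4$ that form nine orthogonal bases, with each vector in exactly two. Give each vector to its own robot, and join vectors that share a basis. An independent set meets each basis at most once, so it has at most four vertices and $c\ge14$. The 18 lines form a rational packing of density $1/4$, so $R_0\le13.5$.

## VI. Conclusion & Future Work

For inner-product scores in the high-resolution limit, a planner based on one linear program has the best worst-case guarantee that any algorithm can have, at every team size and accuracy level. For $\beta\le1$, greedy selection under a budget keeps its $1-1/e$ guarantee when the comparison includes all coded protocols.

The impossibility result concerns the limiting rate, and the hard graphs are very large. It remains open whether better factors are possible on the sparse graphs produced by real trajectories. Other open cases are observations with a known joint distribution, and verification with unknown correspondences.

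## Appendix

**Algorithm 1 (Planner).**

1. Compute an optimal fractional cover $\pi$ with values in $\{0,\frac12,1\}$, which is possible in polynomial time [17].
2. If $\beta\le2/n$, use Hochbaum's rounding [18]. Find the robot that owns the most vertices of value $\frac12$. Broadcast every observation of positive value, except that robot's observations of value $\frac12$. Set $\hat x_v=x_v$ for sent observations and $\hat x_v=0$ for the others.
3. If $\beta>2/n$, broadcast the leading $t_v=\min\{B,\lceil(2-\beta)\pi_vB+\log_2d\rceil\}$ bits of every entry of $x_v$. Form $\hat x_v$ by padding with zeros.
4. Announce the scores using (2).

### A. Proofs

**Proof of Lemma 1.** Choose an integer matrix $H_v$ with $D-\dim W_v$ rows and kernel $W_v$. Cut $x_v$ into blocks of length $D$ and broadcast $H_v$ times each block. Send the fewer than $D$ remaining entries in full. Every transmitted number has $B+O(1)$ bits, so the rate is $\sum_v(1-\dim W_v/D)$.

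Let $\hat x_v$ be the lexicographically first observation that produces the same message. Each full block of $x_v-\hat x_v$ lies in $W_v$, and its remaining entries vanish. The error in (2) is therefore zero. ∎

**Proof of Lemma 2.**

*Step 1: one transcript.* Draw the input uniformly, and fix all random coins so that the protocol succeeds with probability at least $2/3$. There are at most $2^C$ transcripts. Those of probability below $2^{-C}/6$ have total probability at most $1/6$. Those with conditional success below $1/3$ contribute at most $1/3$ to the success probability. So some transcript has an input set $\mathcal R$ with

$$|\mathcal R|\ge2^{-C}Q^{d|\mathcal V|}/6$$

and conditional success at least $1/3$.

From now on the input is uniform on $\mathcal R$, and the outputs are constants. Since $\mathcal R$ is a product of sets, one per robot, $x_u$ and $x_v$ are independent on every edge. Let $\mu_v$ be the law of $x_v$, and put

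$$\eta=\frac1{6(|\mathcal V|+2|\mathcal E|)},\qquad k_0=\lceil4d/\xi\rceil.$$

We may assume $k_0<Q$.

*Step 2: cells.* For each $v$, we extract disjoint cells until the remaining points have $\mu_v$-mass at most $\eta$. To extract a cell, let $Z$ be the set of remaining points and put $K=Q^{-2}I$. Suppose that some $z\in\mathbb R^d$ and $t\in\mathbb R$ satisfy

$$\|z\|\le Q^2,\qquad z^\top K^{-1}z\ge Q^{2\xi},\qquad \mu_v\{x\in Z:|\langle z,x\rangle-t|\le\tfrac12\}\ge\eta\,\mu_v(Z).$$

Then replace $Z$ by this subset and $K$ by $K+zz^\top$, and repeat.

We bound the number of repetitions by a determinant potential, as in [19]. Each one multiplies $\det K$ by at least $Q^{2\xi}$. After $k<Q$ repetitions we have $K\preceq Q^5I$, so $Q^{2\xi k}\le Q^{7d}$. Thus fewer than $k_0$ repetitions occur. Each cell has mass at least $\eta^{k_0}$, and each vertex has at most $\eta^{-k_0}$ cells.

Attach the matrix $M=K^{-1/2}\preceq QI$ to the final cell $Z$. By the stopping rule, whenever $\|z\|\le Q^2$ and $\|Mz\|\ge Q^\xi$,

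$$\Pr\big[\,|\langle z,x_v\rangle-t|\le\tfrac12\ \big|\ x_v\in Z\,\big]<\eta\qquad\text{for all }t.\tag{3}$$

Any $x,x'\in Z$ satisfy $(x-x')^\top K(x-x')\le r^2\triangleq d+k_0$. The disjoint open balls of radius $\frac12$ around the points of $Z$ therefore fit in an ellipsoid with semiaxes $(r+\frac12)\max\{1,\sigma_i(M)\}$. Comparing volumes gives

$$|Z|\le(2r+1)^dQ^{d\,s(M)}.\tag{4}$$

*Step 3: compatible cells.* Consider an edge $\{u,v\}$ and cells $Z$ of $u$ and $Z'$ of $v$, with matrices $M$ and $M'$. Call the pair *bad* if $\|M'M\|>4Q^{\beta+2\xi}$. For a bad pair, take a unit vector $w$ attaining this norm, and condition on $x_u\in Z$ and $x_v\in Z'$.

Apply (3) to $Z'$ with $z=Mw/(4Q^{\beta+\xi})$ and $t=0$. Except with probability $\eta$,

$$\|Mx_v\|\ge|\langle Mw,x_v\rangle|>2Q^{\beta+\xi}.$$

For such $x_v$, apply (3) to $Z$ with $z=x_v/(2Q^\beta)$ and $t=\hat s_{uv}/(2Q^\beta)$. It shows that $\hat s_{uv}$ is accurate with probability less than $\eta$. Hence an edge is both accurate and in a bad pair of cells with probability at most $2\eta$.

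It follows that, with probability at least $\frac13-(|\mathcal V|+2|\mathcal E|)\eta=\frac16$, every observation lies in a cell and no pair is bad. Some choice of cells $(Z_v)$ with no bad pair therefore has

$$\prod_v|Z_v|\ge\eta^{k_0|\mathcal V|}\,|\mathcal R|/6.$$

Insert (4) and the bound on $|\mathcal R|$, and take logarithms. This gives $C\ge dB\sum_v(1-s(M_v))-O(d\log d)$. ∎

**Proof of Theorem 1.** Step 2 of Algorithm 1 sends a vertex cover, because the two ends of an edge have different owners. Its size is at most $(2-2/n)c_{\rm LP}$.

In Step 3, the error on an edge is zero if $t_u=B$ or $t_v=B$. Otherwise it is less than $d\,2^{2B-t_u-t_v}\le Q^\beta$. The rate is at most $(2-\beta)c_{\rm LP}$. This proves the upper bound.

For the lower bound, take the matrices of Lemma 2 and an edge $\{u,v\}$. The span of the top $i$ eigenvectors of $M_u$ and the span of the top $d+1-i$ eigenvectors of $M_v$ share a unit vector $w$. Applying $M_uM_v$ to $M_v^{-1}w$ gives

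$$\sigma_i(M_u)\,\sigma_{d+1-i}(M_v)\le\|M_uM_v\|\le4Q^{\beta+2\xi}.$$

All eigenvalues are at most $Q$, so

$$s(M_u)+s(M_v)\le\max\{1,\beta\}+2\xi+2/B.$$

The nonnegative numbers $1-s(M_v)$ thus sum to at least $\min\{1,2-\beta\}-2\xi-2/B$ on every edge. Their total is at least this quantity times $c_{\rm LP}$. Pass to the limit, let $\xi\to0$, and note that $\min\{1,2-\beta\}=\min\{1,\kappa\}$. ∎

**Proof of Lemma 3.** Apply Lemma 2. For $t\in[0,1]$, let $P_v(t)$ project onto the eigenspaces of $M_v$ with eigenvalue greater than $Q^{t+2\xi}$. Then

$$s(M_v)\le2\xi+\int_0^1\operatorname{tr}P_v(t)\,dt.\tag{5}$$

Let $\gamma$ be as in Definition 4. If $\{u,v\}$ is an edge, $t+t'\ge\beta$ and $B$ is large, then

$$\|P_u(t)P_v(t')\|\le\|P_u(t)M_u^{-1}\|\,\|M_uM_v\|\,\|M_v^{-1}P_v(t')\|\le4Q^{-2\xi}\le\gamma.$$

For any projections $P_1,\dots,P_n$, expanding $\operatorname{tr}(I-\sum_iP_i)^2\ge0$ gives

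$$\sum_i\operatorname{tr}P_i\le1+\sum_{i\ne j}\operatorname{tr}(P_iP_j).$$

Put $a_i(t)=\mathbb E_\omega\operatorname{tr}P_{(\omega,i)}(t)$ and $\zeta=1+n^2\varepsilon$. Apply thinness to each pair of robots. We obtain

$$\sum_ia_i(t_i)\le\zeta\qquad\text{whenever }t_i+t_j\ge\beta\text{ for all }i\ne j.\tag{6}$$

The function $a=\sum_ia_i$ is nonincreasing, and (6) gives $a(\beta)\le\zeta$. For $t\le\beta/2$, use (6) with one threshold equal to $t$ and all others equal to $\beta-t$. Summing over the $n$ choices gives $a(t)+(n-1)a(\beta-t)\le n\zeta$. Hence

$$a(t)+a(\beta-t)\le n\zeta-(n-2)a(\beta).$$

Integrate this over $[0,\beta/2]$, and use $a(t)\le a(\beta)$ on $[\beta,1]$:

$$\int_0^1a(t)\,dt\le\frac{n\beta}2\,\zeta+\Big(1-\frac{n\beta}2\Big)a(\beta)\le\zeta\max\Big\{\frac{n\beta}2,1\Big\}=n\zeta\Big(1-\frac\kappa2\Big).$$

By (5), the average of $1-s(M_v)$ is at least $\kappa/2-n^2\varepsilon-2\xi$. Pass to the limit in Lemma 2 and let $\xi\to0$. ∎

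**Proof of Theorem 2.** Choose a rational $\varepsilon>0$ with

$$\alpha(\tfrac12+2\varepsilon)<\kappa/2-n^2\varepsilon.$$

Given a Turing machine, compute $\mathcal H$ by Theorem 3, which is proved in Appendix B. Let $\mathcal G=\mathcal H\times K_n$.

If the machine halts, assigning $W_\omega$ to every $(\omega,i)$ gives a rational packing of $\mathcal G$. Lemma 1 then gives $R_\beta\le(\frac12+\varepsilon)|\mathcal V|$. Otherwise Lemma 3 gives $R_\beta\ge(\kappa/2-n^2\varepsilon)|\mathcal V|$. An $\alpha$-approximation would distinguish the two cases. ∎

**Proof of Theorem 4.** Let $\mathcal F^\star$ attain $\mathrm{OPT}_\beta$. By Theorem 1 it has a half-integral fractional cover $\pi$ of total weight at most $b$.

Fix an edge set $\mathcal A$ and an ordering of $\mathcal F^\star$. Let $\Delta_e\ge0$ be the gain of $e$ when it is added to $\mathcal A$ and the earlier edges. By submodularity,

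$$\sum_{e\in\mathcal F}\Delta_e\le f(\mathcal A\cup\mathcal F)-f(\mathcal A)\qquad\text{for all }\mathcal F\subseteq\mathcal F^\star,\tag{7}$$

with equality for $\mathcal F=\mathcal F^\star$.

1) Let $\mathcal A$ be the set of edges covered so far by the greedy algorithm. Then

$$\mathrm{OPT}_\beta-f(\mathcal A)\le\sum_e\Delta_e\le\sum_v\pi_v\sum_{e\ni v}\Delta_e.$$

By (7), the right side is at most $b$ times the best gain of a vertex. As in [20], the gap after $b$ steps is at most $(1-1/b)^b\,\mathrm{OPT}_\beta\le\mathrm{OPT}_\beta/e$.

2) Suppose $k$ vertices have value $\frac12$. Choose $\lceil k/2\rceil$ of them uniformly, together with all vertices of value $1$. At most $b$ vertices are chosen, since $b$ is an integer. Each edge of $\mathcal F^\star$ is covered with probability at least $3/4$. Now use (7) with $\mathcal A=\varnothing$.

For tightness, take $K_{2b}$ and $f(\mathcal F)=|\mathcal F|$. All $\binom{2b}2$ edges are feasible at $\beta=1$, while any $b$ vertices miss $\binom b2$ of them.

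3) In the proof of Theorem 2, take $\alpha=1$ and $b=\lceil(\frac12+\varepsilon)|\mathcal V|\rceil$. Since $|\mathcal V|\ge1/\varepsilon$, we have $b\le(\frac12+2\varepsilon)|\mathcal V|$. So $R_\beta\le b$ exactly when the machine halts. ∎

### B. Proof of Theorem 3

#### 1) The source game

A *game* is a finite list $\mathcal C$ of constraints over a finite alphabet $\Sigma$. A constraint $c$ has a left question $u(c)$, a right question $v(c)$, and a set $\mathcal A_c\subseteq\Sigma^2$ of accepted answer pairs.

**Lemma 4.** For every $\sigma>0$, an algorithm maps each Turing machine to a game with the following properties.

1. If the machine halts, there are rational projections $P^q_a$ with $\sum_aP^q_a=I$ for each question $q$. For each $c$, the matrices $P^{u(c)}_a$ and $P^{v(c)}_b$ commute, and their product is zero unless $(a,b)\in\mathcal A_c$.
2. Otherwise, all real matrices $N^u_a,\tilde N^v_b\succeq0$ with $\sum_aN^u_a\preceq I$ and $\sum_b\tilde N^v_b\preceq I$ satisfy
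$$\mathbb E_{c\in\mathcal C}\sum_{(a,b)\in\mathcal A_c}\operatorname{tr}\big(N^{u(c)}_a\tilde N^{v(c)}_b\big)\le\sigma.$$

*Proof.* A synchronous strategy uses one projective measurement $(P^q_a)_a$ per question and answers with probabilities $\operatorname{tr}(P^u_aP^v_b)$. We combine three known results.

- By [13, Theorem 1.1], one can compute a game with rational question probabilities as follows. If the machine does not halt, every synchronous strategy wins with probability at most $1/2$. If it halts, there is a perfect permutation strategy that commutes on each pair of questions asked together. Its projections are products of matrices $(I\pm S)/2$ with $S$ a signed permutation matrix [13, Eq. (3)], so they are rational.
- By [21], the following holds for any symmetric question distribution. Suppose a finite-dimensional entangled strategy gives unequal answers with probability $p$ when both players receive the same question, drawn from the marginal. Then it is within average statistical distance $O(p^{c_0})$ of a mixture of synchronous strategies. Here $c_0>0$ and the implied constant are universal.
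- By [22], if a game with $s$-bit answers has entangled value at most $1-\epsilon_0$, its $k$-fold parallel repetition has entangled value $O(s\log k/(\epsilon_0^{17}k^{1/4}))$.

Symmetrize the game of [13]. With probability $1/2$, replace it by the test that equal questions receive equal answers. A question pair that arises in several ways must pass all its tests. In the nonhalting case, [21] bounds the entangled value by $1-\epsilon_0$ for a universal $\epsilon_0>0$. Repeat in parallel until [22] gives value at most $\sigma$.

In the halting case, tensor powers of the perfect strategy give item 1. In the nonhalting case, complete $N$ and $\tilde N$ to measurements and apply them to a maximally entangled state. The winning probability is at least the expression in item 2. ∎

If some $\mathcal A_c$ is empty, the machine does not halt, and we output $\lceil1/\varepsilon\rceil$ looped vertices. This graph is $\varepsilon$-thin with $\gamma=\sqrt\varepsilon$. We may therefore assume that every $\mathcal A_c$ is nonempty.

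#### 2) The graph

Put $\delta=\varepsilon^4/64$ and $\sigma=\delta^4/4$. Choose an integer $h>2/\delta^2$ and a perfect square $m$ with $(h+3)/\sqrt m\le\varepsilon^2/8$. Take the game of Lemma 4.

A *seed* $\mathbf c=(c_{jk})_{j<k}$ assigns a constraint to each pair of positions in $[m]$. The *view* $q_j$ of position $j$ lists $u(c_{jk})$ for $k>j$ and $v(c_{kj})$ for $k<j$.

A label for position $j$ is an element $\lambda_j=(\lambda_{jk})_{k\ne j}$ of $\Sigma^{[m]\setminus\{j\}}$. Let $\Lambda_{\mathbf c}$ be the nonempty set of $\lambda=(\lambda_1,\dots,\lambda_m)$ with $(\lambda_{jk},\lambda_{kj})\in\mathcal A_{c_{jk}}$ for all $j<k$.

A *table* $g=(g_1,\dots,g_m)$ consists of functions $g_j$ from the labels of position $j$ to $[-1,1]$. It defines

$$F_g(\lambda)=m^{-1/2}\sum_jg_j(\lambda_j).$$

Let $\Omega$ be the set of pairs $\omega=(\mathbf c,g)$ whose table entries lie in $\Gamma=\{i/m: i\in\mathbb Z,\ |i|\le m\}$. Write $-\omega=(\mathbf c,-g)$. Place two kinds of arcs on $\Omega$:

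- an arc $(\mathbf c,g)\to(\mathbf c,g')$ of length $\max_{\lambda\in\Lambda_{\mathbf c}}(F_g(\lambda)-F_{g'}(\lambda))_+$;
- an arc $(\mathbf c,g)\to(\mathbf c',g)$ of length zero, if $\mathbf c$ and $\mathbf c'$ give the same view to every $j$ with $g_j\not\equiv0$.

Let $\rho$ be the directed shortest-path distance. Define $\mathcal H$ by

$$\omega\sim\nu\iff\rho(\omega,-\nu)\le\varepsilon.$$

Reversing a path and negating its nodes preserves its length, so the relation is symmetric. All lengths are rational, so $\mathcal H$ is computable. Also $|\Omega|\ge2m+1\ge1/\varepsilon$.

#### 3) The halting case

Use one tensor factor for each pair $j<k$. For $\lambda\in\Lambda_{\mathbf c}$, put

$$\Pi^{\mathbf c}_\lambda=\bigotimes_{j<k}P^{u(c_{jk})}_{\lambda_{jk}}P^{v(c_{jk})}_{\lambda_{kj}},\qquad \Psi(\mathbf c,g)=\sum_{\lambda\in\Lambda_{\mathbf c}}F_g(\lambda)\,\Pi^{\mathbf c}_\lambda.$$

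For fixed $\mathbf c$, the $\Pi^{\mathbf c}_\lambda$ are mutually orthogonal rational projections that sum to $I$. Their sum over all $\lambda$ with $\lambda_j=a$ depends only on $j$, $a$ and $q_j$. Hence $\Psi$ is unchanged along arcs of the second kind.

Let $U_t(\omega)$ be the sum of the eigenspaces of $\Psi(\omega)$ with eigenvalue greater than $t$. The two ends of an arc of the first kind use the same projections $\Pi^{\mathbf c}_\lambda$. So every arc $\omega\to\nu$ of length $\ell$ satisfies $U_t(\omega)\subseteq U_{t-\ell}(\nu)$, and the same holds for paths.

Set $W_\omega=U_{\varepsilon/2}(\omega)$, which has a rational basis. If $\omega\sim\nu$, then $W_\omega\subseteq U_{-\varepsilon/2}(-\nu)$. The latter space is spanned by eigenvectors of $\Psi(\nu)$ with eigenvalue below $\varepsilon/2$, so it is orthogonal to $W_\nu$. We have obtained a rational packing.

For each fixed $\lambda$, the entries $g_j(\lambda_j)$ of a random table are independent and uniform on $\Gamma$. The density therefore equals $\Pr_g[F_g(\lambda)>\varepsilon/2]$. Each entry has mean zero, variance at least $1/3$, and absolute value at most $1$. By the Berry–Esseen theorem, the density is at least $\frac12-\frac\varepsilon2-m^{-1/2}\ge\frac12-\varepsilon$.

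#### 4) The nonhalting case

Put $L=2\ln(1+|\Omega|)/\varepsilon^2$ and $\gamma=e^{-L\varepsilon/2}$. Suppose that $\|P_\omega P'_\nu\|\le\gamma$ for all $\omega\sim\nu$, but $\mathbb E\operatorname{tr}(P_\omega P'_\omega)>\varepsilon$. We derive a contradiction. For a random matrix, write $\|X\|_{L^2}^2=\mathbb E\|X\|_2^2$.

*Step 1: a monotone matrix potential.* For a seed $\mathbf c$ and any $\phi\in\mathbb R^{\Lambda_{\mathbf c}}$, define

$$\rho_{\mathbf c}(\nu,\phi)=\min_g\Big\{\rho\big(\nu,(\mathbf c,g)\big)+\max(F_g-\phi)_+\Big\},$$

$$A_{\mathbf c}(\phi)=\frac1L\ln\Big(I+\sum_{\nu\in\Omega}e^{L(\varepsilon-\rho_{\mathbf c}(\nu,\phi))}P'_\nu\Big).$$

The minimum is over $\Gamma$-valued tables. For such a table, the triangle inequality gives $\rho_{\mathbf c}(\nu,F_g)=\rho(\nu,(\mathbf c,g))$. Write $A(\omega)=A_{\mathbf c}(F_g)$ for $\omega=(\mathbf c,g)$. Arcs of the second kind run in both directions, so $A$ is unchanged along them.

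By definition, $\rho_{\mathbf c}(\nu,\psi)\le\rho_{\mathbf c}(\nu,\phi)+\max(\phi-\psi)_+$. The logarithm is operator monotone, so

$$A_{\mathbf c}(\phi)\preceq A_{\mathbf c}(\psi)+\max(\phi-\psi)_+\,I.\tag{8}$$

In particular, $\|A_{\mathbf c}(\phi)-A_{\mathbf c}(\psi)\|\le\|\phi-\psi\|_\infty$.

*Step 2: the potential has variance.* Keeping only the term $\nu=\omega$ gives $A(\omega)\succeq\varepsilon P'_\omega$.

Let $w$ be a unit vector in the range of $P_\omega$. Every $\nu$ satisfies

$$e^{L(\varepsilon-\rho(\nu,-\omega))}\|P'_\nu w\|^2\le1.$$

Indeed, the left side is at most $e^{L\varepsilon}\gamma^2=1$ if $\nu\sim\omega$, and the exponent is negative otherwise. Jensen's inequality in an eigenbasis now gives

$$w^\top A(-\omega)w\le L^{-1}\ln(1+|\Omega|)=\varepsilon^2/2.$$

Therefore

$$\operatorname{tr}\big(P_\omega(A(\omega)-A(-\omega))\big)\ge\varepsilon\operatorname{tr}(P_\omega P'_\omega)-\varepsilon^2/2.$$

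Averaging and Cauchy–Schwarz give $\|A(\omega)-A(-\omega)\|_{L^2}\ge\varepsilon^2/2$. Given $\mathbf c$, the nodes $\omega$ and $-\omega$ have the same law. So every matrix function $X$ of the seed satisfies

$$\|A(\omega)-X(\mathbf c)\|_{L^2}\ge\varepsilon^2/4.\tag{9}$$

*Step 3: the gradient is a measurement.* From now on, $\mathbf c$ is uniform and the entries of $g$ are uniform on $[-1,1]$, all independent. Split $[-1,1]$ into $2m+1$ equal intervals. Each contains one point of $\Gamma$, and we round every entry to the point in its interval. This gives a table $\bar g$ such that $\omega=(\mathbf c,\bar g)$ is uniform on $\Omega$ and $\|F_g-F_{\bar g}\|_\infty\le m^{-1/2}$.

Convolve $A_{\mathbf c}$ with a smooth probability density supported in the $\ell_\infty$ ball of radius $m^{-1/2}$. The result $\tilde A_{\mathbf c}$ is smooth and still satisfies (8). Put

$$Y=\tilde A_{\mathbf c}(F_g),\qquad G_\lambda=\frac{\partial\tilde A_{\mathbf c}}{\partial\phi(\lambda)}(F_g),\qquad G_{j,a}=\sum_{\lambda\in\Lambda_{\mathbf c}:\,\lambda_j=a}G_\lambda.$$

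Then $\|Y-A(\omega)\|\le2/\sqrt m$. Applying (8) in the coordinate directions and in the all-ones direction, and then the chain rule, gives

$$G_\lambda\succeq0,\qquad\sum_\lambda G_\lambda\preceq I,\qquad\frac{\partial Y}{\partial g_j(a)}=m^{-1/2}G_{j,a}.\tag{10}$$

*Step 4: hiding the views in a batch.* Let $T\subseteq[m]$ have size $m-h+1$. Setting $\bar g_j=0$ outside $T$ changes $A(\omega)$ by at most $(h-1)/\sqrt m$ in operator norm. By the arcs of the second kind, the resulting matrix is a function of the views $q_T$ and tables $g_T$ alone. Thus

$$\big\|Y-\mathbb E[Y\mid q_T,g_T]\big\|_{L^2}\le(h+1)/\sqrt m.$$

Combining this with (9) for $X=\mathbb E[Y\mid q_T]$ gives

$$\big\|\mathbb E[Y\mid q_T,g_T]-\mathbb E[Y\mid q_T]\big\|_{L^2}\ge\frac{\varepsilon^2}4-\frac{h+3}{\sqrt m}\ge\sqrt\delta.$$

Order $[m]$ at random and let $T$ consist of the first $m-h+1$ positions. Starting from $q_T$, reveal the tables of $T$ in order. Martingale increments are orthogonal. So at some step the squared increment is at least $\delta/m$, on average over the ordering.

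At that step, let $j$ be the position being revealed, $S$ the set of earlier positions, and $J=\{j\}\cup([m]\setminus T)$. Given $S$ and $J$, the position $j$ is uniform in $J$. We can therefore fix disjoint sets $S$ and $J$, with $|J|=h$, such that

$$\frac1h\sum_{j\in J}\big\|\mathbb E[Y\mid\mathcal I_j,g_j]-\mathbb E[Y\mid\mathcal I_j]\big\|_{L^2}^2\ge\frac\delta m,\qquad \mathcal I_j\triangleq(q_{[m]\setminus J},\,q_j,\,g_S).\tag{11}$$

Define $N_{j,a}=\mathbb E[G_{j,a}\mid\mathcal I_j,g_j]$. These matrices are positive semidefinite, and $\sum_aN_{j,a}\preceq I$. Since $g_j$ is independent of all other data, (10) shows that the derivative of $\mathbb E[Y\mid\mathcal I_j,g_j]$ with respect to $g_j(a)$ is $m^{-1/2}N_{j,a}$.

The Poincaré inequality for the uniform measure on $[-1,1]^k$ gives $\operatorname{Var}\varphi\le\mathbb E\|\nabla\varphi\|^2$ in every dimension $k$. Apply it to each matrix entry in (11), conditionally on $\mathcal I_j$:

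$$\delta\le\frac1h\sum_{j\in J}\mathbb E\sum_a\operatorname{tr}N_{j,a}^2=\frac1h\sum_{j\in J}\mathbb E\sum_a\operatorname{tr}(G_{j,a}N_{j,a}).\tag{12}$$

*Step 5: a strategy for the game.* Put $\bar N_\lambda=h^{-1}\sum_{j\in J}N_{j,\lambda_j}$. The right side of (12) equals $\mathbb E\sum_\lambda\operatorname{tr}(G_\lambda\bar N_\lambda)$. By Cauchy–Schwarz and (10),

$$\delta^2\le\mathbb E\sum_\lambda\operatorname{tr}(G_\lambda\bar N_\lambda^2)=\frac1{h^2}\sum_{j,k\in J}\mathbb E\sum_\lambda\operatorname{tr}(G_\lambda N_{j,\lambda_j}N_{k,\lambda_k}).\tag{13}$$

Each term with $j=k$ is at most $1$. The terms for $(j,k)$ and $(k,j)$ are equal, so consider $j<k$.

Let $G_{ab}$ be the sum of $G_\lambda$ over all $\lambda$ with $\lambda_j=a$ and $\lambda_k=b$. It vanishes unless $(a_k,b_j)\in\mathcal A_{c_{jk}}$, and $\sum_{a,b}\|G_{ab}\|_2^2\le1$. For $0\preceq N,N'\preceq I$ we have

$$\|NN'\|_2^2=\operatorname{tr}(N^2N'^2)\le\operatorname{tr}(NN').$$

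By Cauchy–Schwarz, the $(j,k)$ term of (13) is therefore at most

$$\Big(\mathbb E\sum_{a,b:\ (a_k,b_j)\in\mathcal A_{c_{jk}}}\operatorname{tr}(N_{j,a}N_{k,b})\Big)^{1/2}.\tag{14}$$

Condition on all tables and on all constraints other than $c_{jk}$, which remains uniform. This constraint affects only the views $q_j$ and $q_k$. The data $\mathcal I_j$ omit $q_k$, so $N_{j,a}$ depends on $c_{jk}$ only through its left question. Likewise, $N_{k,b}$ depends on it only through its right question.

Sum the $N_{j,a}$ according to the coordinate $a_k$, and the $N_{k,b}$ according to $b_j$. The results are two families of the kind in item 2 of Lemma 4. Hence (14) is at most $\sqrt\sigma=\delta^2/2$.

Now (13) gives $\delta^2\le1/h+\delta^2/2<\delta^2$, a contradiction. So $\mathcal H$ is $\varepsilon$-thin, which completes the proof of Theorem 3. ∎
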